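# Lifelong Universality of Feedback and Local Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Local plasticity guided by feedback is a candidate mechanism for online, continual learning. Lindsey and Litwin-Kumar showed that networks of this kind can approximate any learning algorithm, but their construction fixes the number of examples in advance and discards their order. We determine what one finite network can do over an unlimited lifetime. A feedforward ReLU network with Oja's rule can approximate every algorithm that any bounded, noise-tolerant, finite-dimensional machine can approximate. The guarantee holds on every stream and at every time, with bounded weights that may be perturbed after each update. It requires only direct feedback and four plastic layers, and it holds for any positive plasticity rate. When the examples come from a finite set, two plastic synapses in the entire network suffice, and one does not. Mixing feedback with feedforward activity is essential: noise-tolerant networks whose activity is clamped by feedback must forget their distant past.

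## 1 Introduction

A learning circuit has a fixed number of synapses, but it does not know how many examples it will encounter. Its synapses are imprecise, and they remain plastic after something useful has been stored in them. A theory of continual learning should say which algorithms such a circuit can keep executing indefinitely.

Lindsey and Litwin-Kumar [7] introduced networks that learn by feedback and local plasticity (FLP), and proved that they can approximate any map from a training set and a test input to a prediction. However, their argument does not reach the continual setting. It expands the weights to first order in the plasticity rate, which must therefore be small relative to the lifetime. The expansion recovers the examples only up to permutation. The construction is also large: distinguishing $J$ inputs takes $J^2$ plastic layers, each of width greater than $J^2$.

We remove these restrictions by using the nonlinear dynamics of Oja's rule. Our construction has three parts: (1) one synapse oscillates and serves as a clock, (2) recent examples are held for a bounded time, and (3) the synapses of a single neuron carry out the target algorithm while correcting their own errors. The network receives each example once and makes one update per example.

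## 2 Related Work

The universality theorem of [7] adapts that of Finn and Levine [4] for gradient-based meta-learning. Abbe and Sandon [1] and Welper [19] show that gradient descent on a designed network can emulate other algorithms. For sequences of bounded length, Orvieto et al. [14] obtain order-dependent universality by storing the whole sequence in a linear recurrence. For unbounded length, the classical approximation theorem of Boyd and Chua [2] assumes fading memory.

Recurrent activity allows memory that does not fade. Omlin and Giles [13] encode finite automata stably in recurrent networks. Maass, Joshi and Sontag [8] obtain noise-tolerant automata by feeding readouts back into a circuit. Conversely, Casey [3] and Maass and Orponen [9] show that noise limits bounded analog systems to finite-state computation, and our converse uses the same compactness idea.

An FLP network driven by labels has no recurrent loop between neurons, since a weight never influences the updates of an earlier layer. Restrictions of this kind can be severe. For example, diagonal state-space models at finite precision track only solvable groups [16]. See also [5].

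The closest constructions to ours are those for RWKV-7 [15] and DeltaProduct [17], which simulate automata with low-rank updates of fast weights. We borrow their schedule: count time, buffer a block of symbols, and apply that block's transition in small steps during the next block. Those constructions use finite alphabets and recurrences that are linear in the state. Here the update is prescribed to be Oja's rule, examples may vary continuously, and errors must be removed indefinitely.

Complicated dynamics in the discrete Oja rule were observed by Zufiria [20]. Our clock uses a classical periodic orbit of the logistic map [10], and our treatment of rounding uses max–min fuzzy automata [18].

## 3 Contributions

First, we characterize exactly the algorithms that FLP networks can approximate for an unlimited lifetime with bounded, noisy weights. No other continuous finite-dimensional architecture or learning rule approximates a larger class under these conditions. Second, we show that on finite example sets the least number of plastic synapses needed for this universality is two. This number does not depend on the accuracy, the number of possible inputs, or the memory of the algorithm. Third, we show that the clamped feedback used in the proof of [7] cannot give lifelong universality at any network size.

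## 4 Method

We use the model of [7] with labels as the feedback signal. Inputs and labels lie in compact sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$. An example is a point $u=(x,y)$ of $U=X\times Y\subset\mathbb R^d$, where $d=n+m$. All norms are maximum norms, and $z_+=\max(z,0)$.

A network has ReLU hidden layers and an affine readout. After the forward pass, the activity $\mathbf x_i$ of layer $i$ is replaced by
$$(1-\beta_i)\,\mathbf x_i+\beta_i\, g_i(y),\qquad 0\le\beta_i\le1 .$$
The feedback pathway $g_i$ is a fixed ReLU network with nonnegative outputs. It is *direct* if $g_i(y)=(\mathbf B_i y-\mathbf b_i)_+$. A weight $w$ with presynaptic activity $a$ and post-feedback postsynaptic activity $b$ is then updated by Hebb's rule or by Oja's rule [12]:
$$w\leftarrow w+\alpha ab,\qquad\qquad w\leftarrow w+\alpha(ab-b^2w).$$

Each synapse has its own rate $\alpha$. It is *plastic* if $\alpha\ne0$ and *frozen* otherwise. A layer is plastic if it contains a plastic synapse. Our results hold whether $a$ is measured before or after feedback.

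### 4.1 Lifelong approximation

A *learning algorithm* is a map $f(u_{1:t},x^\star)\in\mathbb R^m$, defined for sequences of examples of every length $t\ge0$ and test inputs $x^\star\in X$. It may depend on the order of the examples.

A *machine* consists of an initial state $w_0\in\mathbb R^P$, a continuous update $F(w,u)$ and a continuous prediction $H(w,x^\star)$. An FLP network is a machine whose state is its vector of plastic weights. Recurrent networks are also machines, as is online gradient descent on a smooth loss. A *$\delta$-run* on $u_{1:t}$ is a sequence $w_0,\dots,w_t$ with
$$\|w_k-F(w_{k-1},u_k)\|\le\delta\qquad(1\le k\le t).$$

A machine *tracks $f$ within $\epsilon$* if, for some $\delta>0$, all its $\delta$-runs lie in one bounded set and satisfy
$$\|H(w_t,x^\star)-f(u_{1:t},x^\star)\|\le\epsilon\qquad\text{for all } t,\ u_{1:t},\ x^\star .$$
Both the examples and the perturbations may be adversarial.

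We compare machines with digital computers that round their inputs. Let $\Sigma\subset U$ be a finite set whose open $\rho$-balls cover $U$. A *rounding* of $u_{1:t}$ is any word $\sigma_{1:t}$ over $\Sigma$ with $\|u_k-\sigma_k\|<\rho$ for all $k$. We call $f$ *finitely realizable* if for every $\epsilon>0$ there are such $\Sigma$ and $\rho$, a finite automaton $(Q,q_0,\tau)$ over $\Sigma$, and continuous predictors $H_q:X\to\mathbb R^m$, such that
$$\|H_{\tau(q_0,\sigma_{1:t})}(x^\star)-f(u_{1:t},x^\star)\|\le\epsilon$$
for every sequence, every rounding of it, and every $x^\star$.

### 4.2 Universality

**Theorem 1.** *Fix any $\alpha>0$ and $0<\beta<1$. For a learning algorithm $f$, the following are equivalent.*

*(a) For every $\epsilon>0$, $f$ is tracked within $\epsilon$ by an FLP network with Oja's rule, direct feedback and at most four plastic layers, in which all plastic synapses have rate $\alpha$ and all plastic layers have feedback strength $\beta$.*

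*(b) For every $\epsilon>0$, $f$ is tracked within $\epsilon$ by some machine.*

*(c) $f$ is finitely realizable.*

**Theorem 2.** *Suppose $X$ and $Y$ are finite.*

*(a) The networks in Theorem 1(a) can be chosen with two plastic synapses in total, if the feedback pathway may have one hidden layer. Direct feedback suffices for one-hot labels. If $f$ is computed by a finite automaton, the error can be made zero.*

*(b) If $|Y|\ge6$, the finite-state algorithm that returns the first label it saw cannot be tracked to arbitrary accuracy by FLP networks with one plastic synapse. This holds for either rule and any rates and feedback.*

**Proof.** See Appendix A for Theorems 1 and 2(a), and Appendix B for Theorem 2(b).

The constructions rely on the term $-b^2w$ in Oja's rule. This term lets a neuron rescale, negate and erase its own weights. Combined with the Hebbian term, these operations let the synapses of one neuron compute with one another, under the control of earlier layers.

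## 5 Analysis

We next relate these theorems to that of [7] and examine their hypotheses.

### 5.1 Universality for a fixed lifetime is a special case

Let $f$ be any continuous algorithm for at most $K$ examples, and extend it by ignoring later examples. It is finitely realizable, because an automaton can store the first $K$ rounded examples and $f$ is uniformly continuous. Theorem 1 therefore contains the Oja case of the theorem of [7], read as uniform approximation of continuous targets. It also allows dependence on order, and it preserves the result under any amount of further plasticity.

The class contains algorithms that never stop learning. One is the Lipschitz interpolation rule $\min_{k\le t}(y_k+L\|x_k-x^\star\|)$ for scalar labels, whose automaton records the set of rounded examples seen so far. On finite example sets, every deterministic program with bounded memory qualifies. Thus two Oja synapses can reproduce floating-point backpropagation on a fixed network exactly and indefinitely.

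### 5.2 Clamped feedback forces forgetting

The proof in [7] sets $\beta_i=1$ in every plastic layer. Say that $f$ *forgets* if its predictions on two sequences with the same last $k$ examples become uniformly close as $k\to\infty$.

**Proposition 3.** *Suppose that $f$ is tracked to every accuracy by FLP networks with $\beta_i=1$ in all plastic layers. Then $f$ forgets.*

**Proof.** See Appendix B.

Such networks cannot even retain their first label. The condition $\beta<1$ in Theorem 1 is therefore necessary. So is $\beta>0$, since without feedback the labels have no effect.

### 5.3 Hebb's rule does not keep hidden weights bounded

On a constant stream, the Hebbian increment at a synapse onto a hidden neuron never changes sign. Perturbations of that same sign then drive the weight to infinity. This is why Theorem 1 concerns Oja's rule. For a fixed lifetime, the encoding of [14] transfers directly to Hebb's rule and removes the restriction on order.

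**Proposition 4.** *Fix $\alpha>0$, $0<\beta<1$ and $K$. Every continuous algorithm can be uniformly approximated, on sequences of length at most $K$, by Hebbian FLP networks with direct feedback and $Kd$ plastic synapses in one layer.*

**Proof.** See Appendix B.

## 6 Discussion

For lifelong learning with bounded, noisy state, locality and the absence of recurrent activity cost nothing in expressive power. This is an existence result, and we do not show that meta-learning finds the networks involved.

### 6.1 Extensions within the FLP framework

We do not know whether four plastic layers are necessary for continuous examples. The number of plastic synapses cannot be bounded in that case. If $U$ is a cube, the Borsuk–Ulam theorem shows that any continuous map from $U^K$ to fewer than $Kd$ weights identifies two antipodal boundary points. Accurate recall of $K$ examples therefore needs at least $Kd$ plastic synapses.

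### 6.2 Scaling the construction

Our bounds count plastic synapses and plastic layers. The frozen layers may be very large, and the tolerated noise $\delta$ may be very small. Both depend on the algorithm and the accuracy, although neither depends on the lifetime. The best tradeoff between synapse count and precision remains open.

### 6.3 Biological realism

The argument of Lemma 1 below also absorbs sufficiently small errors in frozen weights, feedback weights, rates and activities. The networks therefore need no exactly tuned parameter. They do use large updates and a wide range of activity levels, and we do not propose them as models of particular circuits.

## A Appendix: Universality Proofs

### A.1 Cells and circuits

A *cell* is a hidden neuron with a vector $w$ of plastic weights. It receives presynaptic activities $a\ge0$, a drive $c\in\mathbb R$ through frozen synapses, and feedback $g\ge0$. We call $(a,c)$ its *controls*.

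Put $\kappa=1-\beta$. Measure $w$ in units of $\kappa^{-1/2}$ and $a$ in units of $(\alpha\kappa)^{-1/2}$. Measure $c$ and the feedforward activity $h$ in units of $\alpha^{-1/2}\kappa^{-1}$, $g$ in units of $\alpha^{-1/2}\beta^{-1}$, and $b$ in units of $\alpha^{-1/2}$. Oja's rule becomes
$$h=(a\cdot w+c)_+,\qquad b=h+g,\qquad w\leftarrow w+ba-b^2w. \tag{1}$$
The parameters $\alpha$ and $\beta$ play no further role.

A *circuit* is a finite collection of cells arranged in levels. The controls of a cell are continuous functions of $x$ and the activities $h$ at lower levels. Its feedback is supplied by a feedback pathway. The prediction is a continuous function of $x$ and all the activities. A circuit is thus a machine.

**Lemma 1.** *Suppose a circuit tracks $f$ within $\epsilon$, and let $\epsilon'>\epsilon$. Then $f$ is tracked within $\epsilon'$ by an FLP network with the same plastic synapses, the same feedback, and one plastic layer per level.*

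**Proof.** ReLU networks with one hidden layer approximate any continuous function uniformly on compact sets [6]. Before each level, insert frozen layers that approximate its controls, rectifying the approximation of $a$. Approximate the prediction in the same way. Frozen synapses copy $x$ and earlier activities forward, with signed quantities represented as differences of rectified units. Set $\beta_i=0$ in the inserted layers, so that the two conventions for presynaptic activity agree.

Let $\mathcal W$ be the bounded set of states of the circuit's $\delta$-runs. Locally uniform convergence of continuous maps is preserved under composition. We can therefore make the network's update differ from the circuit's by at most $\delta/2$ on $\mathcal W\times U$, and its prediction differ by at most $\epsilon'-\epsilon$ on $\mathcal W\times X$. By induction, every $\delta/2$-run of the network is a $\delta$-run of the circuit. ∎

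We use the following conventions. Step $t$ processes $u_t$, so the prediction after $t$ examples is the forward pass of step $t+1$ with input $x^\star$. For a block length $T$, block $j$ consists of steps $(j-1)T+1,\dots,jT$. For $t\le0$ we let $u_t$ be a blank symbol $\bot$, which automata ignore.

A cell *displays* a finite-valued function of the history if the pairs (current input, activity) that occur with its different values form sets with disjoint closures. Higher controls and the prediction can then be prescribed separately for each displayed value. Tietze's extension theorem makes them globally continuous, and taking positive parts keeps $a\ge0$.

### A.2 A clock in one synapse

**Lemma 2.** *Let $T\ge3$.*

*(i) There is a first-level cell with one synapse and no feedback that, for small $\delta$, has bounded $\delta$-runs and displays $t\bmod T$ after $t$ examples.*

*(ii) If $U$ is finite, there is such a cell, with feedback, that also displays the last completed block and all examples received since.*

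**Proof.** *Step 1: a periodic orbit.* For $7/2\le r\le4$, consider the logistic map and its left inverse branch,
$$\ell_r(\xi)=r\xi(1-\xi),\qquad \psi_r(\zeta)=\tfrac12\big(1-\sqrt{1-4\zeta/r}\big).$$
For $0<\zeta\le1/2$ we have $\ell_r'(\psi_r(\zeta))=\sqrt{r^2-4r\zeta}>2$, and hence $0<\psi_r(\zeta)<\zeta/2$.

With superscripts denoting iteration, consider $\ell_r^2(1/2)-\psi_r^{T-2}(1/2)$. It is negative at $r=4$. It is positive at $r=7/2$, where the first term is $49/128>1/4$. It therefore vanishes at some $r\in(7/2,4)$.

At this parameter, $\xi_0^*=1/2$ lies on a cycle $(\xi_t^*)$ of $T$ distinct points in $(0,1)$. The slopes $\lambda_t=\ell_r'(\xi_t^*)$ satisfy
$$\lambda_0=0,\qquad \lambda_1=r(1-r/2)<-1,\qquad \lambda_2,\dots,\lambda_{T-1}>2 .$$

We will drive this cycle by a signal $e(u)=e_1(x)+e_2(y)$, with $e(\bot)=0$. Its linear response will be
$$z_0=0,\qquad z_{t+1}=\lambda_tz_t+(\lambda_t-1)\,e(u_{t+1}). \tag{2}$$
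For (i), take $e=0$ and go to Step 4.

*Step 2: the response separates words within one block.* Replace the signals in (2) by $s_1,\dots,s_k\in\{-1,0,1\}$, not all zero, where $k\le T$. We claim that $|z_k|\ge1$.

The first nonzero signal produces a response of modulus $|\lambda_i-1|\ge1$. If that signal is $s_1$, then $z_1=\pm1$ and $z_2\in\pm\{1,\lambda_1,2\lambda_1-1\}$, so $|z_2|\ge1$. For $2\le i<T$, write
$$z_{i+1}=z_i+(\lambda_i-1)(z_i+s_{i+1}).$$
When $|z_i|\ge1$, the second term is zero or has the sign of $z_i$. This proves the claim.

Let $S_k(v)$ be the value of $z_k$ on a word $v\in(U\cup\{\bot\})^k$. For $v\ne v'$, the difference $S_k(v)-S_k(v')$ is a linear form in the numbers $e_1(x)$ and $e_2(y)$. Some input or label occurs at different sets of positions in the two words, and by the claim its coefficient is nonzero. Choose positive values of $e_1,e_2$ outside the resulting finitely many hyperplanes. Then $S_k$ is injective for every $k\le T$.

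*Step 3: retaining the previous block.* Keep $e$ fixed and vary $r$ slightly. By the implicit function theorem the cycle persists, and its points and slopes vary continuously. The values of each $S_k$ therefore stay separated by some fixed $\gamma>0$.

The polynomial $\ell_r^T(1/2)-1/2$ in $r$ is nonzero at $r=4$, so it has finitely many roots. We can thus make $\lambda_0$ nonzero and arbitrarily small.

Put $\Lambda=\lambda_0\cdots\lambda_{T-1}$ and write $t=jT+k$ with $0\le k<T$. Let $v_i$ denote block $i$, and let $v$ denote the last $k$ examples. Then
$$z_t=S_k(v)+\lambda_0\cdots\lambda_{k-1}\sum_{i\ge0}\Lambda^iS_T(v_{j-i}).$$
Compare two histories with the same $k$. If their words $v$ differ, their responses differ by at least $\gamma-O(|\lambda_0|)$. If these words agree but the last completed blocks differ, the responses differ by at least $|\lambda_0\cdots\lambda_{k-1}|\,(\gamma-O(|\lambda_0|))$. The constants do not depend on the histories. Fix $r$ so that both bounds are positive and $|\Lambda|<1$.

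*Step 4: realization by Oja's rule.* For small $\eta>0$, take
$$a=\sqrt{r-1},\qquad c=-\eta^{-1}+r\eta^2e_1(x),\qquad g=r\eta^2e_2(y).$$
Define $\xi$ by $aw=\eta^{-1}+r\eta\xi$, and start at $\xi=\xi_0^*$. While $\xi>0$, the activity is $h=r\eta(\xi+\eta e_1(x))$. Substitution in (1) gives
$$\xi\leftarrow\ell_r(\xi+\eta e)-\eta e-r^2\eta^2\xi(\xi+\eta e)^2 .$$
A perturbation of $w$ by at most $\delta\le\eta^3$ changes $\xi$ by $O(\eta^2)$.

Since $|\Lambda|<1$, the response $z_t$ is uniformly bounded. Let $E_t=\xi_t-\xi_t^*-\eta z_t$. As long as $|E_t|\le\eta$, we have $\xi_t>0$ and $E_{t+1}=\lambda_tE_t+O(\eta^2)$. Products of consecutive slopes decay geometrically with their length. It follows that $|E_{t+1}|\le C\eta^2$, with $C$ independent of $t$ and $\eta$. For $C\eta\le1$ the induction continues indefinitely, so
$$\xi_t=\xi_t^*+\eta z_t+O(\eta^2)$$
uniformly over all $\delta$-runs. For small $\eta$, the first term separates the phases. In case (ii), the second term separates the required words by Step 3. ∎

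### A.3 Computation within one neuron

A *program* is a finite sequence of controls applied to a cell without feedback. Let $\operatorname{sat}(z)=\min\{1,(3z-1)_+\}$, applied coordinatewise. This function is $0$ for $z\le1/3$ and $1$ for $z\ge2/3$.

**Lemma 3.** *Let $N\ge1$ and $\theta>0$. A cell with $2N$ synapses has a program of fixed length, with controls depending continuously on $R\in[0,1]^{N\times N}$, that sends every $(\pi,z)\in[-2,2]^{2N}$ to within $\theta$ of $(\operatorname{sat}(R\pi),0)$.*

**Proof.** Call a map of $(w,R)$ *programmable* if it is a locally uniform limit of programs whose controls are continuous in $R$. Programmable maps are closed under composition in $w$ and under locally uniform limits. We build four kinds.

*Scalar multiplication.* The controls $a=0$, $c=\sqrt{1-\lambda}$ give $w\mapsto\lambda w$ for any $\lambda\le1$. Two such steps give any real factor.

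*Hebbian steps.* Multiply by $\eta>0$, apply the controls $(a,\eta c)$, and divide by $\eta$. With $b=(a\cdot w+c)_+$, the result is $w+ba-\eta^2b^2w$. Letting $\eta\to0$ gives
$$w\mapsto w+(a\cdot w+c)_+\,a. \tag{3}$$

*Diagonal maps.* Let $\mathbf e_i$ be the $i$th basis vector. With $a=s\mathbf e_i$ and $c=0$, map (3) multiplies $w_i$ by $1+s^2$ when $w_i>0$. Its conjugate by $w\mapsto-w$ does the same when $w_i<0$. We can therefore multiply one coordinate by any factor at least $1$. Scalar multiplication then gives all positive diagonal matrices, and limits give all nonnegative ones. In particular, we can erase any set of coordinates.

*Rectified additions.* Let $v\ge0$ with $v_j=0$, where $v$ may depend continuously on $R$. Multiply $w_j$ by $\eta^2$, apply (3) with controls $(\eta(\mathbf e_j+v),\eta c)$, and divide $w_j$ by $\eta^2$. The result is
$$w+(\eta^2w_j+v\cdot w+c)_+\,(\mathbf e_j+\eta^2v).$$
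Its limit as $\eta\to0$, and the conjugate of that limit by $w\mapsto-w$, are the operations
$$w_j\leftarrow w_j+(v\cdot w+c)_+,\qquad w_j\leftarrow w_j-(c-v\cdot w)_+ .$$

Now erase $z$ and add $(3(R\pi)_q-1)_+$ to each $z_q$. Erase $\pi$, add $1$ to each $\pi_q$, and subtract $(1-z_q)_+$ from it. Finally erase $z$. This programmable map equals $(\operatorname{sat}(R\pi),0)$. ∎

### A.4 Proof of Theorem 1

Since an FLP network is a machine, (a) implies (b).

**(b) implies (c).** Let a machine track $f$ within $\epsilon$, and let $\mathcal W$ be the bounded set of states of its $\delta$-runs. Choose a finite $\delta/2$-net $Q\subset\mathcal W$ containing $q_0=w_0$. Choose $\rho$ so that $\|F(q,u)-F(q,\sigma)\|\le\delta/2$ whenever $q\in Q$ and $\|u-\sigma\|<\rho$. Take any finite $\Sigma\subset U$ whose open $\rho$-balls cover $U$.

Since $F(q,\sigma)\in\mathcal W$, we can choose $\tau(q,\sigma)\in Q$ within $\delta/2$ of it. The automaton's run on any rounding of $u_{1:t}$ is then a $\delta$-run on $u_{1:t}$. The predictors $H_q=H(q,\cdot)$ prove (c).

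**(c) implies (a).** Fix an automaton for accuracy $\epsilon$, with $Q=\{1,\dots,N\}$. By Lemma 1 it suffices to build a four-level circuit with direct feedback that tracks $f$ within $\epsilon$.

Translate the coordinates in which examples are recorded so that $U\subset[\rho,M]^d$ with $M\ge1$. Represent $\bot$ by $0$ and add it to $\Sigma$. A blank can be rounded only to a blank, and no actual example can be.

*Representing the state.* No continuous rounding is available in general, so we follow several roundings at once. Let $A_t$ be the set of states reached by roundings of $u_{1:t}$, with $A_t=\{q_0\}$ for $t\le0$. Call $\pi\in[0,1]^N$ *valid at time $t$* if it is supported in $A_t$ and has an entry equal to $1$.

By compactness, there are continuous functions $\mu_\sigma:\mathbb R^d\to[0,1]$, each vanishing outside the open $\rho$-ball about $\sigma$, such that at every point of $U\cup\{0\}$ one of them equals $1$. To the examples $u_{t+1:t'}$ associate the matrix
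$$R_{q'q}=\max\Big\{\min_{t<k\le t'}\mu_{\sigma_k}(u_k)\ :\ \tau(q,\sigma_{t+1:t'})=q'\Big\},$$
where an empty maximum is $0$. It depends continuously on the examples, and each of its columns contains a $1$.

Suppose $\pi$ is valid at time $t$. Then $R\pi$ vanishes outside $A_{t'}$ and has an entry at least $1$. Consequently
$$\|z-R\pi\|\le\tfrac13\quad\Longrightarrow\quad\operatorname{sat}(z)\text{ is valid at time }t'. \tag{4}$$
This implication will remove the accumulated error once per block.

*Temporary storage.* A *register* is a one-synapse cell with direct feedback $g=\eta\varphi(y)$, where $\varphi$ is either $1$ or a label coordinate. Put $B=M+2$. For $|w|\le B$ and $0\le v\le B$, equation (1) gives three operations.

| Operation | Controls $(a,c)$ | Activity | New weight |
|---|---|---|---|
| clear | $(0,1)$ | $1$ | $O(\eta)$ |
| add | $(v/\eta,\,-Bv/\eta)$ | $0$ | $w+v\varphi(y)+O(\eta^2)$ |
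| read | $(\eta,0)$ | $\eta w_+$ | $w+O(\eta^2)$ |

To *write* at a step means to clear at the preceding step and then add. At all other steps a register is read. If it is written at least once every $4T$ steps, its reading $h/\eta$ differs from the last value written by $O(T(\eta+\delta))$, uniformly in time. For small $\eta$ and $\delta$, the same estimate keeps $|w|\le B$.

*The circuit.* Put $\theta=1/(12N)$. Let $T_0\ge1$ be the length of the program in Lemma 3, and set $T=T_0+N$.

1. Level 1 is the clock of Lemma 2(i), with period $4T$. It schedules all operations at higher levels.

2. Level 2 has $4T$ groups of $d$ registers, initially zero. At step $t$, example $u_t$ is written into group $t\bmod4T$. Input coordinates use $v=x_i$ and $\varphi=1$. Label coordinates use $v=1$ and $\varphi=y_i$. At every step, the previous $2T$ examples can be read.

3. Level 3 is one cell with $2N$ synapses, initially $(\mathbf e_{q_0},0)$. In the first $T_0$ steps of block $j$ it runs the program of Lemma 3, with $R$ computed from the readings of block $j-1$. At step $T_0+q$ of the block it receives controls $(\eta\mathbf e_q,0)$. Its activity is then $\eta(w_q)_+$, and its weights change by $O(\eta^2)$.

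4. Level 4 has two groups of $N$ registers with $\varphi=1$, each initially $\mathbf e_{q_0}$. At step $T_0+q$ of block $j$, the value $(w_q)_+$ shown by level 3 is written into register $q$ of group $j\bmod2$.

*Errors do not accumulate.* We claim that level 3 begins block $j$ within $2\theta$ of $(\pi,0)$, for some $\pi$ valid at time $(j-2)T$. This holds for $j=1$.

Assume it for block $j$. Let $\tilde\pi$ be the first $N$ actual weights, and let $R$ be the exact matrix of block $j-1$. Then $\|R\tilde\pi-R\pi\|\le2N\theta<1/3$. By (4), $\pi'=\operatorname{sat}(R\tilde\pi)$ is valid at time $(j-1)T$.

With exact readings and no noise, the program ends within $\theta$ of $(\pi',0)$. A block is a fixed number of continuous steps starting from a compact set. Hence, for sufficiently small $\eta$ and $\delta$, reading errors, noise and the last $N$ steps add at most $\theta$. This choice is independent of $j$, and it proves the claim. It also shows that all weights remain bounded.

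Decreasing $\eta$ and $\delta$ if needed, the readings of group $j\bmod2$ at level 4 are within $3\theta$ of $\pi'$ throughout block $j+1$.

*The prediction.* Suppose $jT\le t<(j+1)T$. Level 4 supplies $\hat\pi$ within $3\theta$ of a vector $\pi$ valid at time $(j-1)T$. For $j=0$ this follows from the initialization. Level 2 supplies an approximation $\hat R$ to the matrix $R$ of $u_{(j-1)T+1:t}$.

Since $3N\theta=1/4$, small $\eta$ and $\delta$ give $\|\hat R\hat\pi-R\pi\|\le1/3$. By (4), $\nu=\operatorname{sat}(\hat R\hat\pi)$ is valid at time $t$. The circuit predicts
$$\frac{\sum_q\nu_qH_q(x^\star)}{\max\{1,\sum_q\nu_q\}} .$$
This is a convex combination of values $H_q(x^\star)$ with $q\in A_t$. Each of them is within $\epsilon$ of $f(u_{1:t},x^\star)$, and so is the prediction. ∎

### A.5 Proof of Theorem 2(a)

Lemma 2(ii) replaces the first two levels by one synapse. We now replace the other two levels by one synapse whose weight can be read at every step.

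Call a one-synapse program *visible* on a set of starting weights if $a>0$ and $aw+c>0$ at each of its steps. The weight can then be recovered as $(h-c)/a$.

**Lemma 4.** *On any compact interval, a composition of real polynomials of degree at most two is a uniform limit of programs visible on that interval.*

**Proof.** Consider continuous maps on open intervals that have this approximation property on every compact subinterval. A single step with $a>0$ is such a map on the half-line $aw+c>0$. The property passes to limits that are uniform on compact intervals. It also passes to compositions, because close approximations to the first map send a compact interval into a fixed compact subinterval of the domain of the second.

Taking $c=\sqrt{1-\lambda}$ and $a\downarrow0$ gives multiplication by any $\lambda<1$. Products give all real factors.

For $v>0$, multiply by $\eta^2$, apply the controls $(\eta v,\eta)$, and divide by $\eta^2$. The middle step has activity $\eta+\eta^3vw>0$, and the result is $w+v+O(\eta^2)$. Conjugating by $w\mapsto-w$ gives negative translations. We thus obtain all affine maps.

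The controls $(1,0)$ give $p(w)=2w-w^3$ on $w>0$. At its critical point $w_*=\sqrt{2/3}$,
$$\frac{p(w_*)-p(w_*+\eta w)}{3w_*\eta^2}=w^2+\frac{\eta w^3}{3w_*}.$$
Letting $\eta\to0$ gives squaring, and hence all quadratics. ∎

**Lemma 5.** *For every map $\phi:\{1,\dots,N\}\to\{1,\dots,N\}$, there is a composition $p_\phi$ of real polynomials of degree at most two with $p_\phi(q)=\phi(q)$ and $p_\phi'(q)=0$ for all $q$.*

**Proof.** We first show that such compositions can send any $N$ distinct points to any target vector $\omega^0\in\mathbb R^N$. Consider targets $\omega$ in the cube $\|\omega-\omega^0\|\le1$.

Translate the points into $(1,\infty)$, number them in increasing order, and square them $j$ times. As $j\to\infty$, their positions satisfy $|Z_1|\to\infty$ and $|Z_{l+1}/Z_l|\to\infty$. For $i=1,\dots,N$ in turn, apply
$$w\mapsto w-\frac{(w-\omega_i)^2}{Z_i-\omega_i},$$
where $Z_i$ is the current position of point $i$.

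This map sends point $i$ to $\omega_i$ and moves the points already placed by $o(1)$. It sends each later $Z_l$ to $-(1+o(1))Z_l^2/Z_i$. The remaining positions and their successive ratios therefore still tend to infinity in modulus, so the argument can be repeated. All these estimates are uniform in $\omega$.

For large $j$, the vector $\Theta(\omega)$ of final positions is continuous and satisfies $\|\Theta(\omega)-\omega\|\le1$. The map $\omega\mapsto\omega^0+\omega-\Theta(\omega)$ then sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $\Theta(\omega)=\omega^0$.

Now treat each $q$ in turn. Send its current image to $0$, send the other current images to distinct positive numbers, and square. The images remain distinct. By the chain rule, the derivative at $q$ is zero and stays zero under all later compositions. Finally send the images to the values $\phi(q)$. ∎

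*The circuit.* Fix an automaton for accuracy $\epsilon$, with $Q=\{1,\dots,N\}$. Since $U$ is finite, we may fix one rounding of each example and regard $U$ as the alphabet.

By Lemma 5 there is $0<\theta<1/2$ such that every $p_\phi$ sends each interval $I_q=[q-\theta,q+\theta]$ to within $\theta/4$ of $\phi(q)$. Use Lemma 4 to approximate each $p_\phi$ by a program visible on $[0,N+1]$. Pad these finitely many programs to a common length $T\ge3$ with controls $(\eta^2,\eta)$. On bounded sets, these extra steps are visible for small $\eta$ and tend to the identity.

We can arrange that each padded program sends $I_q$ to within $\theta/2$ of $\phi(q)$. For sufficiently small $\delta$, its perturbed runs remain bounded and visible, and they send $I_q$ into $I_{\phi(q)}$.

The first cell is that of Lemma 2(ii), with period $T$. The second starts at $w=q_0$. During block $j$ it runs the program for the map that block $j-1$ induces on $Q$. The first cell displays both that block and the current phase, as required. By induction, the second weight ends block $j$ in $I_q$, where $q$ is the automaton's state after block $j-1$.

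At any step of block $j$, the readout recovers the second weight from its activity. It computes the result of the remaining program steps without noise. This result lies in $I_q$ and so identifies $q$. The readout then applies the displayed examples of the current block to $q$ and evaluates the corresponding predictor. Since the intervals $I_q$ are disjoint, this prescription extends continuously. Lemma 1 gives the required network.

The only nonzero feedback is a prescribed positive function on the finite set $Y$. A pathway with one hidden layer interpolates it exactly, and an affine map does so for one-hot labels.

If an automaton computes $f$ exactly, then $f$ takes finitely many values. Append to each output coordinate a frozen piecewise linear map that sends a neighborhood of each possible value to that value. For a sufficiently accurate network, this makes the error zero. ∎

## B Appendix: Remaining Proofs

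### B.1 Proof of Theorem 2(b)

We use a theorem of Fatou [11, §§8 and 10]. For a complex polynomial $p$ of degree at least two, every attracting or parabolic cycle in $\mathbb C$ attracts the orbit of a zero of $p'$. Here a cycle is attracting if its multiplier has modulus less than one, and parabolic if its multiplier is a root of unity. A quadratic or cubic therefore has at most two such cycles.

Fix an input $x$, distinct labels $y^{(1)},\dots,y^{(6)}$, and the example $u=(x,y^{(1)})$. Suppose a network with one plastic synapse tracks the first label, with error less than half the least distance between these labels.

Let $E_k$ be the set of weights reached at times $t\ge1$ on the stream $(x,y^{(k)}),u,u,\dots$, using perturbations strictly smaller than $\delta$. Each $E_k$ is a bounded union of open intervals of length $2\delta$, so it has finitely many components. It contains the open $\delta$-neighborhood of $F(E_k,u)$.

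Weights in different sets $E_k$ give different predictions at $x$, so the sets are disjoint. The prediction depends on the weight only through the postsynaptic neuron. At most one set can therefore contain a weight at which this neuron is silenced by its rectifier. On the other five or more sets, its activity is one affine function of $w$. On these sets $F(\cdot,u)$ is a single polynomial $p$ of degree at most three.

In each such set, $p$ maps the closure of every component into a component. Hence some component $I$ satisfies $p^j(\bar I)\subset I$ for some $j\ge1$. If $\deg p\le1$, this forces $|p'|<1$, and $I$ contains the unique fixed point of $p$. That contradicts disjointness.

Suppose then that $p$ has degree two or three. At most two of the five sets contain a zero of $p'$. In each of the other three, $p^{2j}$ is increasing on $I$ and maps $\bar I$ into $I$. Its smallest fixed point in $I$ has derivative in $(0,1]$. This point belongs to a cycle of $p$ in $E_k$ with real multiplier in $[-1,1]$. We obtain three distinct attracting or parabolic cycles, contradicting Fatou's theorem. ∎

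### B.2 Proof of Proposition 3

Consider a network with $\beta_i=1$ in its plastic layers that tracks $f$ within $\epsilon$. Order its plastic weights by layer. Postsynaptic activity after feedback depends only on $y$, so each update has the form
$$w_i\leftarrow\lambda_i(y)\,w_i+\phi_i(u,w_1,\dots,w_{i-1})$$
with continuous $\lambda_i$ and $\phi_i$.

Repeat one example indefinitely and perturb only $w_i$. Its difference $D$ from the unperturbed run can be made to follow $D\leftarrow\lambda_i(y)D\pm\delta$, with signs of our choice. If $|\lambda_i(y)|\ge1$, we can make this difference unbounded, which tracking forbids. By compactness of $Y$, there is thus $\bar\lambda<1$ with $|\lambda_i(y)|\le\bar\lambda$ for all $i$ and $y$.

Let $D_i(k)$ be the supremum of the difference in $w_i$ between unperturbed runs that share their last $k$ examples. It is finite, and
$$D_i(k+1)\le\bar\lambda D_i(k)+\omega\big(\max_{l<i}D_l(k)\big).$$
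Here $\omega$ is a common modulus of continuity of the $\phi_i$ on the bounded set of reachable weights, and the last term is absent for $i=1$.

Induction on $i$ gives $D_i(k)\to0$, so the network's predictions on such pairs of runs become uniformly close. The corresponding differences in $f$ have limit superior at most $2\epsilon$. Since $\epsilon$ is arbitrary, $f$ forgets. ∎

### B.3 Proof of Proposition 4

In the units of (1), Hebb's rule is $w\leftarrow w+ba$. Translate the examples so that all their coordinates are at least $1$, and put $u_t=0$ for $t\le0$.

For each coordinate $i\le d$ and each $k=1,\dots,K$, use a one-synapse cell with initial weight $0$ and $a=k$. Supply coordinate $i$ through $c$ if it belongs to the input, and through $g$ if it belongs to the label. All quantities are nonnegative, so the update is $w\leftarrow(1+k^2)w+k\,u_{t,i}$. After $t\le K$ examples,
$$w_{i,k}=k\sum_{l=0}^{K-1}(1+k^2)^l\,u_{t-l,i}.$$

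As in [14], this Vandermonde system is invertible. The zero-padded history is therefore a linear function of the weights, which are recovered as $(h-c)/k$. Padded histories of different lengths form disjoint compact sets. The target is thus a continuous function of the activities and the test input on a compact set, and a frozen ReLU readout approximates it uniformly [6]. ∎
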